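# Federated Split Learning under Smashed-Data Drift: Faster Convergence and Sharp Communication Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary networks allow the clients in federated split learning (FSL) to train without server feedback, but the server must then learn from smashed data whose distribution keeps changing. For the CSE-FSL method, Mu and Shen bound the squared server-side gradient after $T$ rounds by $O(T^{-1/2})$ plus a term linear in the total-variation drift. We improve both terms and determine the optimal trade-off between them. Let $n$ be the number of clients, and let $b$ be the root-mean-square drift of the server-side gradient, a weaker measure than total variation. For every $k\ge1$, a new server update reaches error $(1+\nu)\theta_{k-1}^2b^2+O((nT)^{-2/E_k})$ for any $\nu>0$, where
$$E_k=3+\frac1{2^k-1},\qquad \theta_0=1,\quad\theta_1=2,\quad\theta_{k+1}=\frac{\theta_k^2}{\sqrt{\theta_k^2-1}}.$$
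The update needs no extra communication, and its storage is independent of $n$ and $T$. We also prove matching lower bounds. Whenever $\theta_{k-1}<\varepsilon/b<\theta_k$, the optimal number of uploads for a server that does not revisit old smashed data to find an $\varepsilon$-stationary point is $\Theta(\varepsilon^{-E_k})$.

## I. Introduction

Federated split learning (FSL) [1] lets devices with limited resources train a large model by placing most of its layers on a server. In its original form, every mini-batch requires an upload of cut-layer activations, called smashed data, and a download of gradients. An auxiliary network at each client removes the download [2]. The CSE-FSL method of Mu and Shen [3] also makes uploads less frequent and keeps only one server-side model.

This decoupling has a cost. The server aims at the loss defined by a reference client-side model, while its data come from client-side models that are still being trained. Proposition 2 of [3] bounds the average squared gradient of this loss by
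$$O(T^{-1/2})+\frac{4n}{2n-1}G^2\bar d, \tag{1}$$
where $G$ bounds the gradients and $\bar d$ is the average $L_1$ distance between the current and reference smashed-data distributions.

Bound (1) does not improve in order with the number of clients. Its drift term can be maximal even when the client-side models are arbitrarily close to the reference. Its rate is also slower than the $T^{-2/3}$ that variance reduction achieves without drift. It is therefore natural to hope for an error of order $T^{-2/3}$ plus the squared gradient drift. We show that every exponent below $2/3$ is attainable, and that each has an exact price. Our contributions are as follows.

- We design a server update, anchor-filtered FSL (AF-FSL), with rates $(nT)^{-3/5},(nT)^{-7/11},(nT)^{-15/23},\dots$ and a drift term quadratic in the gradient drift. It allows non-IID clients and any arrival order within a round.
- We prove that both the exponents and the constants multiplying the drift are optimal. The upload complexity has infinitely many phase transitions, at the accuracy-to-drift ratios $2,\ 4/\sqrt3,\ 16/\sqrt{39},\dots$
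- We show that total-variation drift is strictly easier. In that model, a standard recursive estimator attains the drift-free rate with a fixed constant on the drift.

Section II reviews earlier work, and Section III gives the model. Section IV presents AF-FSL, Section V states the results, and Section VI concludes. The proofs are in the appendices.

## II. Related Works

**Federated split learning.** The total-variation analysis of [2], [3] originates in decoupled greedy learning [4]. The recent HERON-SFL [5] keeps this drift measure and obtains linear speedup at rate $T^{-1/2}$. FSL-SAGE [6] also has rate $T^{-1/2}$, but it uses server feedback and targets the end-to-end loss. FSL without auxiliary networks is analyzed in [7].

**Bias and variance reduction.** SGD with gradient bias $b$ has error $b^2+O(T^{-1/2})$, and this floor is tight for SGD [8]. Our upper bound for $k=1$ is this known result. Without bias, SCSG [9] needs $O(\varepsilon^{-10/3})$ samples, while SNVRG [10], SPIDER [11] and STORM [12] need $\tilde O(\varepsilon^{-3})$. Shyam and Bullins [13] study biased derivative oracles, including recursive variance reduction, and find $O(\varepsilon+B)$-stationary points under bias $B$. To our knowledge, the dependence of the optimal exponent on the constant multiplying the bias has not been identified before.

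We borrow nested reference points and their time scales from [10], and random refreshing from [14]. Frequency-domain analysis of optimization methods is also established [15]. The new ingredient is a weighting and filtering of the reference gradients that minimizes the amplification of drift.

**Lower bounds.** Chains of hidden directions and soft projections are due to [16], and their stochastic versions to [17]. Hiding a direction in weakly biased sign vectors, so that every sample loss is smooth, is the dense weak hiding of [18]. We combine these tools with a tree of chains on $k$ scales that share one drift budget.

## III. System Model

### A. The Server-Side Problem

Let $l(x;\xi)$ be the loss of the server-side model $x\in\mathbb R^d$ on a labeled smashed sample $\xi$. Let $P_i^*$ be the law of client $i$'s smashed samples under the reference client-side model, which [3] takes to be the optimal one. The target is
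$$F(x)=\frac1n\sum_{i=1}^n\mathbb E_{\xi\sim P_i^*}\,l(x;\xi).$$

In round $t\in[T]$, client $i$ uploads a fresh mini-batch whose samples have law $P_i^t$. We write $f_i^t$ for the mini-batch loss. Given the history $\mathcal H_t$, which includes the client-side models used in round $t$, the $n$ uploads are independent. Set
$$F_i^t=\mathbb E[f_i^t\mid\mathcal H_t],\qquad F^t=\frac1n\sum_iF_i^t.$$
The clients receive no feedback from the server-side model. Their training is otherwise arbitrary, so all client-side guarantees are unaffected by what follows.

A *streaming server* is a randomized algorithm that, during round $t$, queries values and gradients of $f_1^t,\dots,f_n^t$ at adaptively chosen points. It may make $e^{o(d)}$ queries in total as $d\to\infty$ and may remember every answer. It cannot query an upload after that round ends. The CSE-FSL server is of this type.

### B. Measuring the Drift

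The measure used in [3] is $d_t=\frac1n\sum_i\|P_i^t-P_i^*\|_1\in[0,2]$, with $\bar d=\frac1T\sum_t\mathbb Ed_t$. We use the *gradient drift* (cf. [19])
$$b_t=\sup_x|\nabla F^t(x)-\nabla F(x)|,$$
where $|\cdot|$ is the Euclidean norm. If $|\nabla l|\le G$, then $b_t\le Gd_t$. If $\nabla l$ is $L'$-Lipschitz in $\xi$, then $b_t\le\frac{L'}n\sum_iW_1(P_i^t,P_i^*)$, where $W_1$ is the Wasserstein distance.

The distinction matters for finite datasets. An arbitrarily small change of the client-side model can make the two supports disjoint. Then $d_t=2$, although $b_t$ is small.

### C. Challenges

Recursive variance reduction adds up gradient differences from many rounds. Under drift, these are differences of different functions, so their biases need not cancel. A hierarchy of reference points adds fewer differences, but each level still contributes bias. A faster rate requires more levels, and the task is to keep their combined bias as small as possible.

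## IV. Anchor-Filtered Federated Split Learning

### A. Anchors and Weights

Define
$$\Lambda_0=2,\qquad\lambda_j=\frac{\Lambda_{j-1}}{\Lambda_{j-1}-1},\qquad\Lambda_j=\Lambda_{j-1}+\lambda_j\quad(j\ge1).$$
For $j\ge1$ we have $\Lambda_j=\theta_j^2=j+O(\log(j+1))$, and
$$1<\lambda_j\le2,\qquad \frac1{\Lambda_{j-1}}+\frac1{\lambda_j}=1. \tag{2}$$

The server takes one step every $\mu$ rounds, using $m=n\mu$ uploads. Fix $k\ge2$, an integer $K\ge3$, and $\gamma\in(0,1/2)$.

The server keeps *anchors* $y_0,\dots,y_I$, where $I=(k-1)K$. Each anchor is either a past iterate or empty. Anchor $i$ has level $j(i)=\lceil i/K\rceil$ and mass $\pi_i$, where $\pi_0=2$ and $\pi_i=\lambda_{j(i)}/K$ for $i\ge1$. The total mass is $\theta_{k-1}^2$.

Put $\tilde m=\gamma^{4K+1}m$ and $\kappa_j=\tilde m^{-1+2^{-j}}$. The refresh probabilities $p_i$ and averaging rates $\alpha_i$ are $p_0=\alpha_0=1$ and
$$p_i=\kappa_j\gamma^{2r-1},\qquad\alpha_i=\kappa_j\gamma^{2r}\qquad\text{for } i=(j-1)K+r,\ 1\le r\le K.$$
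We take $m$ large enough that $\kappa_{j+1}\le\gamma^{2K}\kappa_j$ for $0\le j\le k-2$. The rates then interlace:
$$\alpha_i=\gamma p_i\quad(i\ge1),\qquad p_{i+1}\le\gamma\alpha_i\quad(i\ge0). \tag{3}$$

Let $J=(k-2)K+1$. For $0\le\ell<J$, set $\mathcal P_\ell=\{0,\dots,\ell\}$ and $\mathcal Q_\ell=\{\ell+2,\dots,(j(\ell)+1)K\}$, and define
$$w_{\ell,i}=\begin{cases}\pi_i/\pi(\mathcal P_\ell),&i\in\mathcal P_\ell,\\-\pi_i/\pi(\mathcal Q_\ell),&i\in\mathcal Q_\ell,\\0,&\text{otherwise.}\end{cases}$$
Finally, $w_J=(1,0,\dots,0)$ and $w_{-1}=0$. At the time scales handled by $w_\ell$, the anchors in $\mathcal P_\ell$ follow the iterate and supply the signal. Those in $\mathcal Q_\ell$ are nearly static and cancel the noise.

### B. AF-FSL

Initially, all anchors are empty and the filter states $h_0,\dots,h_J$ are zero. For $s=1,\dots,S$, the server performs the following steps.

**Step 1: anchor refresh.** Independently for each $i$, set $y_i\leftarrow x_s$ with probability $p_i$.

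**Step 2: smashed data processing.** Over the next $\mu$ rounds, accumulate the average gradient $Y_{i,s}$ of the $m$ uploaded losses at each $y_i$. Set $Y_{i,s}=0$ for an empty anchor. Each upload is processed on arrival and then discarded.

**Step 3: filtering.** For $0\le\ell\le J$, set
$$h_\ell\leftarrow(1-\alpha_\ell)h_\ell+\alpha_\ell\sum_i(w_{\ell,i}-w_{\ell-1,i})Y_{i,s}.$$

**Step 4: model update.** Set $v_s=\sum_\ell h_\ell$ and $x_{s+1}=x_s-v_s/(2L)$.

The output $\hat x$ is uniform on $x_1,\dots,x_S$. For $k=1$, we use only anchor $0$ and set $v_s=Y_{0,s}$, which is mini-batch SGD.

## V. Performance Analysis

### A. Convergence Analysis

**Assumption 1.** The target $F$ and every $f_i^t$ are $L$-smooth, and $F(x_1)-\inf F\le\Delta$.

**Assumption 2.** For all $x,i,t$, we have $\mathbb E[|\nabla f_i^t(x)-\nabla F_i^t(x)|^2\mid\mathcal H_t]\le\sigma^2$.

**Assumption 3.** The drift satisfies $\frac1T\sum_t\mathbb Eb_t^2\le b^2$.

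Assumption 1 is the smoothness condition of [3]. The gradient bound used there gives Assumption 2 with $\sigma=G$. It also gives Assumption 3 with $b^2=\frac{G^2}T\sum_t\mathbb Ed_t^2\le2G^2\bar d$.

**Proposition 1.** *For every $k\ge1$ and $\nu\in(0,1)$, there are $K,\gamma,m_0,C$, depending only on $k$ and $\nu$, with the following property. Under Assumptions 1–3, if $m=n\mu\ge m_0$ and $T=S\mu$, then AF-FSL satisfies*
$$\frac1S\sum_{s=1}^S\mathbb E|\nabla F(x_s)|^2\le(1+\nu)\theta_{k-1}^2b^2+C\left[\Big(L\Delta+\frac{\sigma^2}{\sqrt m}\Big)\frac m{nT}+\frac{\sigma^2}{m^{2-2^{1-k}}}\right]. \tag{4}$$

The model is constant between steps, so the left side is the same average over rounds as in (1). For large $T$, choose $m\asymp(\sigma^2nT/(L\Delta))^{1/(3-2^{1-k})}$. Discarding an incomplete last group multiplies $b^2$ by at most $1+1/S$, which can be absorbed into $\nu$. This gives
$$\mathbb E|\nabla F(\hat x)|^2\le(1+\nu)\theta_{k-1}^2b^2+C\sigma^2\Big(\frac{L\Delta}{\sigma^2nT}\Big)^{2/E_k}. \tag{5}$$
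For $k\ge2$, this improves the exponent of (1). It also adds linear speedup and replaces $d_t$ by $d_t^2$. The next result shows that the growing constants $\theta_k$ are necessary.

**Proposition 2.** *For every $k\ge1$ and $\nu\in(0,1)$, there is $c>0$ with the following property. Fix $n$ and $L,\Delta,\sigma>0$, and let $b>0$ be sufficiently small. If*
$$nT\le c\,\frac{L\Delta}{\sigma^2}\Big(\frac\sigma b\Big)^{E_k},$$
*then for every streaming server there is an instance satisfying Assumptions 1–3 on which*
$$\Pr\big(|\nabla F(\hat x)|^2\ge(1-\nu)\theta_k^2b^2\big)\ge1-\nu. \tag{6}$$
*The instance has identically distributed clients and finitely supported laws that are fixed in advance. It satisfies $b_t\le b$ in every round, and all its gradients are bounded by $\sigma+\sqrt{L\Delta}$. For $k=0$, conclusion (6) holds for every $T$.*

The last result concerns total variation. It is a short adaptation of STORM [12] with normalized steps [20], included to separate the two drift models.

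**Proposition 3.** *Suppose that every $l(\cdot;\xi)$ is $L$-smooth with $|\nabla l|\le G$, and that $F(x_1)-\inf F\le\Delta$. A streaming server storing $O(1)$ vectors achieves*
$$\frac1T\sum_t\mathbb E|\nabla F(x_t)|\le4G\bar d+O\Big(\big(G+\tfrac{L\Delta}G\big)\big((nT)^{-1/3}+T^{-1/2}\big)\Big).$$

Since $\theta_k\to\infty$, Proposition 2 rules out the analogous bound $Cb+O((nT)^{-1/3})$ for every constant $C$. The difference is that total variation also controls the smoothness constant of $F^t-F$, whereas gradient drift does not.

### B. Communication and Storage Analysis

Let $N^*(\varepsilon,b)$ be the least number $nT$ of uploads with which some streaming server guarantees $\mathbb E|\nabla F(\hat x)|^2\le\varepsilon^2$ under Assumptions 1–3, in every dimension.

**Corollary 1.** *Fix $n,L,\Delta,\sigma$ and the ratio $\theta=\varepsilon/b$, and let $\varepsilon$ be sufficiently small. If $\theta<1$, then $N^*=\infty$. If $\theta_{k-1}<\theta<\theta_k$, then*
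$$N^*(\varepsilon,b)=\Theta\left(\frac{L\Delta}{\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^{1+\frac1{2^k-1}}\right),$$
*with constants depending only on $\theta$.*

To see this, choose $\nu$ with $(1+\nu)\theta_{k-1}^2<\theta^2<(1-\nu)^2\theta_k^2$ and apply (5) and (6). The case $\theta<1$ follows from (6) with $k=0$. The first regimes are listed below.

| $k$ | Range of $\varepsilon/b$ | Optimal uploads | Drift constant $\theta_{k-1}^2$ | Rate in (5) |
|---|---|---|---|---|
| 1 | $(1,\ 2)$ | $\varepsilon^{-4}$ | $1$ | $(nT)^{-1/2}$ |
| 2 | $(2,\ 2.309\ldots)$ | $\varepsilon^{-10/3}$ | $4$ | $(nT)^{-3/5}$ |
| 3 | $(2.309\ldots,\ 2.562\ldots)$ | $\varepsilon^{-22/7}$ | $16/3$ | $(nT)^{-7/11}$ |
| 4 | $(2.562\ldots,\ 2.782\ldots)$ | $\varepsilon^{-46/15}$ | $256/39$ | $(nT)^{-15/23}$ |

AF-FSL exchanges the same messages per round as CSE-FSL. It stores $O(kK)$ model-sized vectors and computes $O(kK)$ gradients per upload, independently of $n$ and $T$. Proposition 2 allows unlimited memory for models and gradients, so further model copies cannot improve these orders.

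## VI. Conclusions

We have determined the upload complexity of the server-side problem under gradient drift for every accuracy-to-drift ratio other than the thresholds $\theta_k$ themselves. It is attained by changing only the server's optimizer.

The results are theoretical, and the constants in Proposition 1 grow quickly with $k$ and $1/\nu$. Like the server-side analysis in [3], our model treats the smashed-data laws as arbitrary. It remains open whether the same thresholds arise under Wasserstein drift or under a specific client-side training rule.

## References

[1] C. Thapa, M. A. P. Chamikara, S. Camtepe, and L. Sun, "SplitFed: When federated learning meets split learning," AAAI, 2022.

[2] D.-J. Han, H. I. Bhatti, J. Lee, and J. Moon, "Accelerating federated learning with split learning on locally generated losses," ICML Workshop, 2021.

[3] Y. Mu and C. Shen, "Federated split learning with improved communication and storage efficiency," arXiv:2507.15816, 2025.

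[4] E. Belilovsky, M. Eickenberg, and E. Oyallon, "Decoupled greedy learning of CNNs," ICML, 2020.

[5] Z. Kou, Z. Chen, J. Yang, and C. Shen, "Lean clients, full accuracy: Hybrid zeroth- and first-order split federated learning," arXiv:2601.09076, 2026.

[6] S. Nair et al., "FSL-SAGE: Accelerating federated split learning via smashed activation gradient estimation," ICML, 2025.

[7] P. Han, C. Huang, G. Tian, M. Tang, and X. Liu, "Convergence analysis of split federated learning on heterogeneous data," NeurIPS, 2024.

[8] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[9] L. Lei, C. Ju, J. Chen, and M. I. Jordan, "Non-convex finite-sum optimization via SCSG methods," NeurIPS, 2017.

[10] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," NeurIPS, 2018.

[11] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," NeurIPS, 2018.

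[12] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," NeurIPS, 2019.

[13] A. Shyam and B. Bullins, "On the limits of biased derivative information for nonconvex stochastic optimization," arXiv:2606.19553, 2026.

[14] D. Kovalev, S. Horváth, and P. Richtárik, "Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop," ALT, 2020.

[15] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," SIAM J. Optim., 2016.

[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," Math. Program., 2020.

[17] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," Math. Program., 2023.

[18] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

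[19] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," arXiv:2108.07356, 2021.

[20] A. Cutkosky and H. Mehta, "Momentum improves normalized SGD," ICML, 2020.

## Appendix A: Proof of Proposition 1

For a sequence of random vectors, write $\|u\|^2=\frac1S\sum_s\mathbb E|u_s|^2$. Let $g_s=\nabla F(x_s)$. All sequences below are square integrable, by induction on $s$. Smoothness gives
$$F(x_{s+1})\le F(x_s)-\frac1{4L}\Big(|g_s|^2+\tfrac12|v_s|^2-|v_s-g_s|^2\Big),$$
and hence
$$\|g\|^2+\tfrac12\|v\|^2\le\frac{4L\Delta}S+\|v-g\|^2. \tag{7}$$
For $k=1$, we have $\|v-g\|\le b+\sigma/\sqrt m$, and (4) follows from Young's inequality. From now on, $k\ge2$.

**Filters.** Define $(A_\alpha u)_s=(1-\alpha)(A_\alpha u)_{s-1}+\alpha u_s$ and $(\partial u)_s=u_s-u_{s-1}$, with zero initial values. The transfer function of $A_\alpha$ is $\hat A_\alpha(\zeta)=\alpha/(1-(1-\alpha)\zeta)$. For $|\zeta|=1$ and $\omega=|1-\zeta|\le2$,
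$$|1-(1-\alpha)\zeta|^2=\alpha^2+(1-\alpha)\omega^2\ge\max\{\alpha^2,\omega^2/4\}.$$
It follows that
$$|\hat A_\alpha|^2+|1-\hat A_\alpha|^2\le1,\qquad\omega|\hat A_\alpha|\le2\alpha,\qquad|1-\hat A_\alpha|\le\omega/\alpha. \tag{8}$$
Extend sequences by zero and apply Parseval's identity on each sample path. This gives $\|A_\alpha u\|\le\|u\|$ and $\|A_\alpha\partial u\|\le2\alpha\|u\|$. If $u$ is a martingale difference sequence, orthogonality gives $\|A_\alpha u\|\le\sqrt\alpha\|u\|$.

Write $A_\ell=A_{\alpha_\ell}$ for $\ell\le J$, set $A_{J+1}=0$, and let $B_\ell=A_\ell-A_{\ell+1}$. Summation by parts shows that
$$v=\sum_{\ell=0}^JB_\ell\sum_iw_{\ell,i}Y_i,\qquad\sum_{\ell=0}^JB_\ell=\mathrm{Id}.$$
Decompose $Y_i=\tilde g_i+e_i+n_i$. Here $\tilde g_{i,s}=\nabla F(y_i)$, the term $e_{i,s}$ is the average of $(\nabla F^t-\nabla F)(y_i)$ over the rounds of step $s$, and $n_{i,s}$ is the sampling noise. All three are zero for an empty anchor. Correspondingly, $v=v^{\rm sig}+v^{\rm drift}+v^{\rm noise}$.

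**Bounding the drift.** For $w\in\mathbb C^{I+1}$, let $|w|_*^2=\sum_i|w_i|^2/\pi_i$. We first show that
$$|w_\ell|_*\le W:=(1-2/K)^{-1/2}\qquad\text{for all }\ell.$$
For $\ell<J$, we have $|w_\ell|_*^2=1/\pi(\mathcal P_\ell)+1/\pi(\mathcal Q_\ell)$. If $\ell=(j-1)K+r\ge1$ and $\rho=r/K$, then
$$\pi(\mathcal P_\ell)=(1-\rho)\Lambda_{j-1}+\rho\Lambda_j,$$
$$\pi(\mathcal Q_\ell)\ge(1-\rho)\lambda_j+\lambda_{j+1}-\tfrac2K\ge W^{-2}\big((1-\rho)\lambda_j+\rho\lambda_{j+1}\big).$$
The claim follows from (2) and the convexity of $x\mapsto1/x$. For $\ell=0$, the two masses are $2$ and $2(1-1/K)$. Finally, $|w_J|_*^2=1/2$.

The vector of transfer functions from $(e_i)_i$ to $v^{\rm drift}$ is
$$\beta(\zeta)=w_0+\sum_{\ell=1}^J\hat A_\ell(\zeta)(w_\ell-w_{\ell-1}).$$
Fix $\zeta$. Let $\ell\ge1$ be the first index with $\alpha_\ell<\omega/\gamma$, or let $\ell=J$ if there is none up to $J$. By (3) and (8), $|1-\hat A_{\ell'}|\le\gamma$ for $1\le\ell'<\ell$, and $|\hat A_{\ell'}|\le2\gamma$ for $\ell'>\ell$. With $a=\hat A_\ell(\zeta)$, this gives
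$$|\beta-(1-a)w_{\ell-1}-aw_\ell|_*\le4J\gamma W.$$
Because the weights are real,
$$|(1-a)w_{\ell-1}+aw_\ell|_*^2=|1-a|^2|w_{\ell-1}|_*^2+|a|^2|w_\ell|_*^2+\big(1-|a|^2-|1-a|^2\big)\langle w_{\ell-1},w_\ell\rangle_*.$$
By (8), this is a convex combination of numbers that are at most $W^2$. Thus $|\beta|_*\le W(1+4J\gamma)$.

Jensen's inequality gives $\|e_i\|\le b$. Parseval and Cauchy–Schwarz now yield
$$\|v^{\rm drift}\|\le\sup_\zeta|\beta(\zeta)|_*\Big(\sum_i\pi_i\|e_i\|^2\Big)^{1/2}\le W(1+4J\gamma)\,\theta_{k-1}b. \tag{9}$$
This argument is pathwise, so the dependence of $e_i$ on the iterates causes no difficulty.

**Bounding the signal error.** Fix an anchor and drop its index. Let $c_s$ be its Bernoulli$(p)$ refresh coin. Then
$$(\partial\tilde g)_s=p(g_s-\tilde g_{s-1})+M_s,\qquad M_s=(c_s-p)(g_s-\tilde g_{s-1}),$$
and $M$ is a martingale difference sequence. Summing the identity $\mathbb E|\tilde g_s|^2=(1-p)\mathbb E|\tilde g_{s-1}|^2+p\,\mathbb E|g_s|^2$ gives $\|\tilde g\|\le\|g\|$. Hence $\|M\|\le2\sqrt p\|g\|$.

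We use the identities
$$g-\tilde g=\Big(\frac1p-1\Big)\partial\tilde g-\frac Mp,\qquad \mathrm{Id}-A_\alpha=\frac{1-\alpha}\alpha A_\alpha\partial.$$
Together with the filter bounds, they give
$$\|A_\alpha(g-\tilde g)\|\le2\Big(\frac\alpha p+\sqrt{\frac\alpha p}\Big)\|g\|,\qquad\|(\mathrm{Id}-A_\alpha)\tilde g\|\le2\Big(\frac p\alpha+\sqrt{\frac p\alpha}\Big)\|g\|.$$

Let $\ell<J$, and note that $\tilde g_0=g$. By (3), the first inequality gives $\|B_\ell(\tilde g_i-g)\|\le8\sqrt\gamma\|g\|$ for $i\in\mathcal P_\ell$. The second gives $\|B_\ell\tilde g_i\|\le8\sqrt\gamma\|g\|$ for $i\in\mathcal Q_\ell$. The weights sum to $1$ on $\mathcal P_\ell$ and to $-1$ on $\mathcal Q_\ell$, and the term $\ell=J$ has no signal error. Therefore
$$\|v^{\rm sig}-g\|\le16J\sqrt\gamma\,\|g\|. \tag{10}$$

**Bounding the noise.** Let $D_s=|x_s-y_i|$ at step $s$, interpreting an empty anchor as $x_1$. Then $D_1=0$ and
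$$D_s\le(1-c_s)\big(D_{s-1}+|v_{s-1}|/(2L)\big).$$
Hence $\|D\|\le\sqrt{1-p_i}\,(\|D\|+\|v\|/(2L))$, which gives $L\|D\|\le\|v\|/p_i$.

The anchor is empty for at most $1/p_i$ steps in expectation. Each $n_{i,s}$ averages $m$ orthogonal centered terms, and $n_i$ is a martingale difference sequence. Assumptions 1 and 2 therefore give
$$\|n_0\|^2\le\frac{\sigma^2}m,\qquad\|n_i-n_0\|^2\le\frac{\|v\|^2}{mp_i^2}+\frac{\sigma^2}{mp_iS}.$$

For $\ell<J$, the weights sum to zero, so $\sum_iw_{\ell,i}n_i=\sum_{i\ge1}w_{\ell,i}(n_i-n_0)$. Put $j=j(\ell)$. Since $\kappa_j=\tilde m\kappa_{j+1}^2$, every $i\ge1$ with $w_{\ell,i}\ne0$ satisfies
$$\frac{\alpha_\ell}{mp_i^2}\le\frac{\kappa_j}{m\gamma^{4K}\kappa_{j+1}^2}=\gamma,\qquad\frac{\alpha_\ell}{mp_i}\le\gamma p_i\le\tilde m^{-1/2}.$$
On martingale differences, $B_\ell$ has norm at most $2\sqrt{\alpha_\ell}$. The remaining term, $\ell=J$, is $A_Jn_0$ with $\alpha_J\le\kappa_{k-1}$. Thus
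$$\|v^{\rm noise}\|\le4J\sqrt\gamma\|v\|+R,\qquad R=\frac{4J\sigma}{\tilde m^{1/4}\sqrt S}+\sigma\sqrt{\frac{\kappa_{k-1}}m}. \tag{11}$$

**Combining the bounds.** By (9)–(11) and Young's inequality,
$$\|v-g\|^2\le\Big(1+\frac\nu4\Big)W^2(1+4J\gamma)^2\theta_{k-1}^2b^2+\Big(1+\frac4\nu\Big)\Big(1024J^2\gamma\big(\|g\|^2+\|v\|^2\big)+2R^2\Big).$$
Choose $K$ so that $W^2\le1+\nu/4$, which fixes $J$. Then choose $\gamma$ small enough that the terms in $\|g\|^2$ and $\|v\|^2$ are absorbed by the left side of (7), leaving a factor of at most $1+\nu$ on $\theta_{k-1}^2b^2$. Finally, $S=nT/m$ and
$$R^2\le C\sigma^2\big(m^{-1/2}S^{-1}+m^{-2+2^{1-k}}\big).$$
This proves (4). ∎

## Appendix B: Proof of Proposition 2

Notation introduced in this appendix is local to it. We take $x_1=0$.

For $k=0$, let every uploaded loss be zero. Let $F$ be a triangle wave on $\mathbb R$ with slopes $\pm b$ and height $\Delta$, with each corner rounded quadratically over a length $2b/L$. Shift it uniformly at random. The output is independent of the shift, so $|F'(\hat x)|=b$ with probability $1-2b^2/(L\Delta)$. Some fixed shift then gives (6).

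Now let $k\ge1$ and fix a small $\eta>0$. Constants denoted by $C$ depend only on $k$ and $\eta$.

**Slopes.** There are numbers $0\le q_j\le p_j\le1$ for $j\in[k]$ such that, with $a_j=p_j+q_j$,
$$p_i^2+\sum_{j>i}q_j^2=1\quad(i\in[k]),\qquad\sum_ja_j^2=\Lambda_k. \tag{12}$$
For $k=1$, take $p_1=q_1=1$. To pass from $k-1$ to $k$, set $p_k=1$ and $q_k=1/(\Lambda_{k-1}-1)$, and multiply the earlier numbers by $\sqrt{1-q_k^2}$. The first identities are preserved, and
$$\Lambda_{k-1}(1-q_k^2)+(1+q_k)^2=\frac{\Lambda_{k-1}^2}{\Lambda_{k-1}-1}=\Lambda_k.$$

**The forest.** Let $R,H,D$ be large integers. Put $m=R^{2^k}$ and $\tau_j=m^{1-2^{1-j}}$ for $1\le j\le k+1$. Then $\tau_1=1$ and $\tau_{j+1}^2=m\tau_j$, and $\tau_{j+1}/\tau_j$ is an integer that is at least $R$.

Take an ordered forest with $H$ roots at level $k$, regarded as siblings. Each node at level $j+1\ge2$ has $2\tau_{j+1}/\tau_j$ children at level $j$. The first half of these are *early* and the rest are *late*.

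For a node $v$ at level $j$, write $\tau_v=\tau_j$ and $a_v=a_j$. Let $v^-$ be its preceding sibling and $v^{(e)}$ its ancestor $e$ levels up. With $P=H\tau_k$, the node set $V$ satisfies $|V|\le\sum_v\tau_v\le2^kP$. The sum of $\tau_w$ over the subtree of $v$ is at most $2^k\tau_v$.

Each node has a block $x_v\in\mathbb R^D$ and a unit vector $u_v\in\{\pm D^{-1/2}\}^D$. With $\mathrm{sat}(x)=x/\sqrt{1+|x|^2}$, define
$$y_v=\mathrm{sat}(x_v/\tau_v),\qquad z_v=\langle u_v,y_v\rangle,\qquad r_v=|y_v|,\qquad J_v=\mathrm{sat}'(x_v/\tau_v).$$
The symmetric matrix $J_v$ has eigenvalue $(1-r_v^2)^{3/2}$ along $y_v$ and $(1-r_v^2)^{1/2}$ on its orthogonal complement. If $v^-$ does not exist, we set $z_{v^-}=1$.

**The target.** Choose smooth nonincreasing functions $\kappa_1,\dots,\kappa_{2k}$ with values in $[0,1]$, equal to $1$ up to $\eta^2/4$ and to $0$ from $\eta^2$ on. Choose smooth nondecreasing functions $g_0,\dots,g_{2k}$ with values in $[0,1]$, equal to $0$ up to $z_*/2$ and to $1$ from $z_*$ on. The number $z_*\in(0,1)$ is fixed below. Place the transitions in disjoint intervals, so that $g_{s+1}>0$ implies $g_s=1$, and $\kappa_{s+1}>0$ implies $\kappa_s=1$.

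Define the gates
$$\Gamma_s(w)=g_s(z_{w^-})\kappa_s(r_w^2),\qquad\phi_v=g_0(z_{v^-})\prod_{e\ge1}\Gamma_{2e}(v^{(e)}),\qquad\chi_v=\prod_{e\ge1}\Gamma_{2e-1}(v^{(e)}),$$
where the products run over existing ancestors. By construction,
$$\phi_v\le\chi_v,\qquad\chi_v>0\ \Longrightarrow\ \phi_w=\chi_w=1\text{ and }r_w\le\eta\text{ for every ancestor }w\text{ of }v. \tag{13}$$
With $M=4\theta_k/\eta$, let
$$F(x)=M\sum_v\tau_v\Big(\sqrt{1+|x_v/\tau_v|^2}-1\Big)-\sum_va_v\tau_v\phi_v(1+z_v)-M\sum_{v\text{ late}}\tau_vg_0(z_v)(1+z_{v^{(1)}}). \tag{14}$$

The last two terms, with their signs, are nonincreasing in every $z_v$ and nondecreasing in every $r_v^2$. The gradient in block $v$ therefore has the form
$$\nabla_vF=-c_vJ_vu_v+M_vy_v,\qquad c_v\ge a_v\phi_v,\qquad M\le M_v\le M'.$$
Moreover, $c_v\ge M$ if $v$ has children and all of them satisfy $z\ge z_*$, because the scales of its late children sum to $\tau_v$. The variable $r_v^2$ enters only the gates of descendants of $v$. Hence $M'$ depends only on $k$, $M$ and the $\kappa_s$, and we may set $z_*=\eta/M'$.

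**Bounding the gradient from below.** Call $v$ *unfinished* if $z_v<z_*$. We claim that
$$\text{some root is unfinished}\ \Longrightarrow\ |\nabla F|^2\ge(1-\eta)\Lambda_k-k\eta. \tag{15}$$
For an unfinished node, put $\tilde c=c_v(1-r_v^2)^{3/2}$. Then
$$|\nabla_vF|^2\ge\tilde c^2-2\eta\tilde c+M^2r_v^2\ge(1-\eta)\min\{c_v,M/2\}^2+\tfrac14M^2r_v^2-\eta. \tag{16}$$
The second inequality uses $2\tilde c\le\tilde c^2+1$ and $(1-r^2)^3\ge1-3r^2$.

Start at the first unfinished root $v$, which has $\phi_v=1$. If $r_v>\eta/2$, then (16) already proves (15). The same holds if $v$ has children and none is unfinished. Otherwise all $\Gamma_s(v)$ equal $1$, and we move to the first unfinished child, if $v$ is not a leaf. That child again has $\phi=1$.

Repeating this either proves (15) along the way or produces an unfinished node with $c_v\ge a_j$ at every level $j$. In the latter case, summing (16) and using (12) proves (15).

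**Regularity of the target.** We have $F(0)\le0$ and $F\ge-CP$. Each summand of (14) is $\tau_v$ times a function of at most $2k+1$ scaled blocks $x_w/\tau_w$, all with $\tau_w\ge\tau_v$. The first two derivatives of this function are bounded by $C$, independently of $D$.

Block $w$ occurs only in summands indexed by the subtrees of $w$ and of its next sibling. These have total weight at most $C\tau_w$. Hence $|\nabla_wF|\le C$ and $|h^\top\nabla^2F\,h|\le C\sum_w|h_w|^2/\tau_w$ for every $h$. Thus $F$ is $C$-smooth and $|\nabla F|\le C\sqrt P$.

**The uploads.** A *phase* is a root-to-leaf path $(v_k,\dots,v_1)$ whose non-root nodes are all early. There are $P$ phases. We run them from left to right, for $\lfloor m/n\rfloor$ rounds each. A node at level $j$ belongs to at most $\tau_j$ phases.

Let $\delta\le z_*/2$ be a small constant, fixed below. Take $R\ge\delta^{-2}$ and put $\rho_j=\delta^2\tau_{j+1}\ge\tau_j$. Choose two smooth functions with bounded derivatives:

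- $\vartheta$ has values in $[0,1]$, equals $1$ on $[-\delta,\delta]$, vanishes outside $(-2\delta,2\delta)$, and satisfies $|\vartheta'|\le2/\delta$;
- $\psi$ is the identity on $[-2\delta,2\delta]$ and satisfies $|\psi|\le3\delta$ and $0\le\psi'\le1$.

In a given phase, let $\omega_j=\prod_{i>j}\vartheta(z_{v_i})$. Every upload has loss
$$f(x;Z)=F(x)+\sum_{j=1}^k\omega_j\Big[a_j\tau_j\phi_{v_j}\psi(z_{v_j})-\chi_{v_j}\rho_j\big\langle Z_j,\mathrm{sat}(x_{v_j}/\rho_j)\big\rangle\Big]. \tag{17}$$
The vector $Z_j$ has coordinates $\pm s_j/\sqrt D$ and mean $p_ju_{v_j}$, where $s_j=4\tau_{j+1}/\delta$. Given the directions $u_v$, all coordinates of all uploads are independent. In the model of Section III, a smashed sample is the pair (phase, $Z$), and $P_i^*$ is concentrated on one further sample whose loss is $F$.

The product $\omega_j\chi_{v_j}$ depends only on blocks of scale at least $\tau_{j+1}$, and $|Z_j|=s_j$. The product rule therefore shows that every $f(\cdot;Z)$ is $C$-smooth and that $|\nabla f-\nabla F|\le C\tau_{k+1}$.

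**Bounding the drift.** Replace $Z_j$ by $p_ju_{v_j}$ in (17) and differentiate the sum over $j$.

First consider the terms in which the derivative falls on $\omega_j$, $\phi_{v_j}$ or $\chi_{v_j}$. These gradients have orders $1/(\delta\tau_{j+1})$, $1/\tau_j$ and $1/\tau_{j+1}$. They multiply quantities of orders $\rho_j$, $\delta\tau_j$ and $\rho_j$, respectively. Together these terms have norm at most $C_0\delta$, where $C_0$ does not depend on $\delta,R,H,D$. We fix $\delta\le\eta/C_0$.

The remaining term for level $j$ lies in block $v_j$ and equals
$$\omega_j\big(a_j\phi_{v_j}\psi'(z_{v_j})J_{v_j}-p_j\chi_{v_j}\tilde J_j\big)u_{v_j},\qquad\tilde J_j=\mathrm{sat}'(x_{v_j}/\rho_j). \tag{18}$$
Since $\rho_j\ge\tau_j$, we have $0\preceq J_{v_j}\preceq\tilde J_j\preceq\mathrm{Id}$. By (13), the matrix in parentheses lies between $-p_j\mathrm{Id}$ and $q_j\mathrm{Id}$. So (18) has norm at most $p_j$.

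Let $i$ be the smallest level with $\omega_i\chi_{v_i}>0$. It exists because $\omega_k\chi_{v_k}=1$.

- For $j<i$, the term (18) vanishes.
- For $j>i$, (13) and $\omega_i>0$ give $\phi_{v_j}=\chi_{v_j}=\psi'(z_{v_j})=1$ and $J_{v_j}\succeq(1-\frac32\eta^2)\mathrm{Id}$. So (18) has norm at most $q_j+3\eta^2$.

The blocks are orthogonal, and (12) yields
$$\sup_x|\nabla\mathbb Ef-\nabla F|\le1+3\sqrt k\,\eta^2+\eta\le1+4k\eta. \tag{19}$$

**Hiding the directions.** Draw the $u_v$ independently and uniformly. In a given phase, call a node *revealed* if it or one of its ancestors is an earlier sibling of a path node. The revealed set grows from phase to phase and never contains the last root. Let $U$ be the open set on which $|z_v|<\delta$ for all unrevealed $v$.

On $U$, the loss (17) agrees with a globally defined function $\bar f$ that depends only on $Z$ and the revealed directions. This follows from four observations.

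1. All $\omega_j$ equal $1$, and the term $a_j\tau_j\phi_{v_j}\psi(z_{v_j})$ cancels the term $-a_j\tau_j\phi_{v_j}z_{v_j}$ in (14).
2. The gates of revealed nodes and path nodes involve only block norms and revealed directions.
3. If $v$ is unrevealed and off the path, then $v$ or one of its ancestors has an unrevealed predecessor. Hence $\phi_v=0$.
4. In the last sum of (14), an unrevealed node has $g_0(z_v)=0$. A revealed late node has a revealed parent, because the path uses only early children.

Let $\mathbf Z$ collect the sign vectors of all uploads, and let $\hat u_v=\mathbb E[u_v\mid\mathbf Z]$. At level $j$, each coordinate sign of $u_v$ is observed at most $m\tau_j=\tau_{j+1}^2$ times. The observations are conditionally independent with bias at most $1/s_j$, so each carries at most $s_j^{-2}$ nats of information about that sign. Pinsker's inequality gives
$$\mathbb E|\hat u_v|^2\le2\tau_{j+1}^2/s_j^2=\delta^2/8.$$
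The quantity $|\hat u_v|^2$ is an average of $D$ independent variables in $[0,1]$. By Hoeffding's inequality, $\Pr(|\hat u_v|>\delta/2)\le e^{-D\delta^4/32}$.

Now simulate the server using answers from $\bar f$. Let $Q$ be its query budget, and count its output as one more query in the last phase that is run. Each simulated query is determined by the server's random seed, by $\mathbf Z$, and by the directions revealed in the current phase.

Conditionally on these, an unrevealed $u_v$ has independent coordinates and mean $\hat u_v$, while $y_v$ is fixed with $|y_v|\le1$. Hoeffding's inequality gives
$$\Pr\big(|\langle u_v-\hat u_v,y_v\rangle|\ge\delta/2\big)\le2e^{-D\delta^2/8}.$$
Every simulated query therefore lies in the set $U$ of its phase, except with probability
$$|V|e^{-D\delta^4/32}+2(Q+1)|V|e^{-D\delta^2/8}.$$
Since $d=|V|D$ and $Q=e^{o(d)}$, this is at most $\eta$ for large $D$.

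On the good event, the real and simulated runs coincide, by induction over the queries. The last root is then unfinished at $\hat x$, and (15) applies. By averaging, some fixed choice of directions has the same guarantee.

**Scaling.** Let $C_1$ bound all the regularity constants above, and put $\beta=b/(1+4k\eta)$. Replace each loss $f$, and likewise $F$, by
$$x\mapsto\frac{C_1\beta^2}Lf\Big(\frac{Lx}{C_1\beta}\Big).$$
All gradients are multiplied by $\beta$. The losses become $L$-smooth, and (19) gives $b_t\le b$.

Choose the largest $R$ with $C_1\beta\tau_{k+1}\le\sigma$, and then the largest $H$ with $C_1^2\beta^2H\tau_k\le L\Delta$. Both tend to infinity as $b\to0$. Assumptions 1–3 hold, and all gradients are at most $C_1\beta(\sqrt P+\tau_{k+1})\le\sqrt{L\Delta}+\sigma$.

For small $b$, the phases contain at least
$$\frac{Pm}2\ge c\,\frac{L\Delta}{b^2}\Big(\frac\sigma b\Big)^{2^k/(2^k-1)}=c\,\frac{L\Delta}{\sigma^2}\Big(\frac\sigma b\Big)^{E_k}$$
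uploads. A server using no more than this many has, with probability at least $1-\eta$,
$$|\nabla F(\hat x)|^2\ge\frac{(1-\eta)\theta_k^2-k\eta}{(1+4k\eta)^2}\,b^2.$$
Taking $\eta$ small in terms of $k$ and $\nu$ proves (6). ∎

## Appendix C: Proof of Proposition 3

Let $f^t=\frac1n\sum_if_i^t$, let $\alpha\in(0,1]$, and put $\lambda=\alpha G/L$. Starting from $v_0=0$ and $x_0=x_1$, set
$$v_t=\nabla f^t(x_t)+(1-\alpha)\big(v_{t-1}-\nabla f^t(x_{t-1})\big),\qquad x_{t+1}=x_t-\lambda\frac{v_t}{|v_t|},$$
with no move if $v_t=0$. Write $\delta_t=v_t-\nabla F(x_t)$ and $h_t=\nabla f^t-\nabla F$. Then $|\delta_0|\le G$ and
$$\delta_t=(1-\alpha)\delta_{t-1}+\big[\alpha h_t(x_t)+(1-\alpha)\big(h_t(x_t)-h_t(x_{t-1})\big)\big].$$

The field $\nabla F^t-\nabla F$ is bounded by $Gd_t$ and is $Ld_t$-Lipschitz. The conditional mean of the bracket therefore has norm at most $2\alpha Gd_t$. Its conditional variance is at most $4\alpha^2G^2/n$. Unrolling the recursion gives
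$$\frac1T\sum_t\mathbb E|\delta_t|\le\frac G{\alpha T}+2G\bar d+2G\sqrt{\frac\alpha n}.$$

Smoothness gives $F(x_{t+1})\le F(x_t)-\lambda|\nabla F(x_t)|+2\lambda|\delta_t|+L\lambda^2/2$. Summing over $t$,
$$\frac1T\sum_t\mathbb E|\nabla F(x_t)|\le4G\bar d+\frac{L\Delta/G+2G}{\alpha T}+\frac{\alpha G}2+4G\sqrt{\frac\alpha n}.$$
The choice $\alpha=\min\{n^{1/3}T^{-2/3},T^{-1/2}\}$ proves the claim. ∎
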